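\documentclass[english]{scrartcl}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\bR{\mathbb{R}}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\bZ{\mathbb{Z}}
\newcommand\cP{\mathcal{P}}
\newcommand\cH{\mathcal{H}}
\newcommand\cU{\mathcal{U}}
\newcommand\Id{\mathrm{Id}}
\newcommand\id{\mathrm{id}}
\newcommand\eps{\varepsilon}
\newcommand\leqd{\leq_{\mathrm{disp}}}
\DeclareMathOperator{\diag}{diag}

\title{Stretched Brownian Motion: optimal volatility bounds of Caffarelli type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu=e^{-V}dx$ and $\nu=e^{-W}dy$ be an irreducible pair of probabilities on $\bR^d$ with finite second moments, and let $0<a<b$. We determine, in every dimension, the best upper bound on the volatility of the Stretched Brownian Motion from $\mu$ to $\nu$ under the hypotheses $\nabla^2V\leq a^{-2}\Id$, $\nabla^2W\geq b^{-2}\Id$ of Caffarelli's contraction theorem, and the best lower bound under the reverse inequalities. On the line both equal the Gaussian value $s=\sqrt{b^2-a^2}$. For $d\geq2$ they equal $b$ and $0$: there are pairs whose log-densities have Hessians uniformly as close as we like to the Gaussian ones, and for which an eigenvalue of the volatility approaches every point of $[0,b]$ with positive probability. The lower bound survives in all dimensions as a growth estimate. Under the reverse inequalities, and if $\nu$ has all exponential moments, the gradient of the dual optimiser grows at most like $|y|/s$, the Bass measure is sub-Gaussian, and the Stretched Brownian Motion is the only Bass martingale from $\mu$ to $\nu$.
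\end{abstract}

\section{Introduction}
A model for the prices of $d$ assets is calibrated to finitely many maturities, and between two of them one has to choose a martingale with prescribed initial and terminal laws $\mu$ and $\nu$. The Bass local volatility model \cite{CoHe21,AcMaPa23} chooses the martingale which stays closest to Brownian Motion. Its volatility is an output of the calibration. One would like to know beforehand, by looking at the marginals, that it neither explodes nor degenerates.

This martingale is called Stretched Brownian Motion (SBM) \cite{BaBeHuKa20}, see also \cite{HuTr19,Loe18}. It plays in martingale transport the role of the Brenier map, and it is likewise generated by a convex function \cite{BBST23}. For the Brenier map the basic global estimate is Caffarelli's contraction theorem \cite{Ca00}. For SBM less is known about the convex function far out in its domain. Schachermayer and Siorpaes \cite{ScSi25} proved that the dual optimiser is $\nu$ a.s.\ finite, and that it is $\nu$-integrable if $\mu$ is compactly supported in the relative interior of the convex hull of the support of $\nu$. Beiglb\"ock, Hasenbichler and Pammer \cite{BeHaPa26} then showed that such integrability matters: for $d\geq 2$ a martingale generated by a convex function need not be optimal, although it is under the same support condition. That condition excludes every $\mu$ with full support. Stability and regularity of SBM are also studied in \cite{Er26}.

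\vspace{0.3cm}
In this paper we find what becomes of Caffarelli's theorem for SBM. We first fix some notation and recall the results we use.

We write $\cP_2(\bR^d)$ for the probabilities with finite second moment, $\gamma_t$ for the centred Gaussian law with covariance $t\,\Id$, $\gamma:=\gamma_1$, and $\|\cdot\|$ for the operator norm. Let $\mu,\nu\in\cP_2(\bR^d)$ be in convex order. The SBM from $\mu$ to $\nu$ is the optimiser, unique in law, of
\[
\inf\Big\{\bE\int_0^1|\sigma_t-\Id|_{\mathrm{HS}}^2\,dt\;:\;dM_t=\sigma_t\,dB_t,\ M_0\sim\mu,\ M_1\sim\nu\Big\}.
\]
The pair $(\mu,\nu)$ is \emph{irreducible} if, whenever $\mu(E)>0$ and $\nu(E')>0$, some martingale transport from $\mu$ to $\nu$ charges $E\times E'$.

Let $B$ be a Brownian Motion with $B_0\sim\alpha$, and let $v:\bR^d\to\bR$ be convex with $\nabla v\in L^2(\alpha*\gamma)$. The functions $v_t:=v*\gamma_{1-t}$ are finite, and smooth for $t<1$. The \emph{Bass martingale} generated by $(\alpha,v)$, and its \emph{volatility}, are
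\[
M_t:=\nabla v_t(B_t)\quad(0\leq t\leq1),\qquad \sigma_t:=\nabla^2v_t(B_t)\quad(0\leq t<1),
\]
and $\alpha$ is its \emph{Bass measure}. The conditional laws of $M_1$ given $M_0$ are mutually equivalent, so the marginals of a Bass martingale are irreducible. We use the following facts.
\begin{enumerate}
\item[(F1)] The SBM of an irreducible pair is a Bass martingale, and the convex conjugate $v^*$ is the dual optimiser \cite[Theorems 1.3 and 1.4]{BBST23}.
\item[(F2)] A Bass martingale with $\alpha\in\cP_2(\bR^d)$ is the SBM between its marginals \cite[Proposition 2.2]{BeHaPa26}. Without an assumption on $\alpha$ this is false for $d\geq2$ \cite[Theorem 1.1]{BeHaPa26}.
\item[(F3)] Let $a,b>0$ and $e^{-V}dx,\,e^{-W}dy\in\cP_2(\bR^d)$. If $\nabla^2V\leq a^{-2}\Id$ and $\nabla^2W\geq b^{-2}\Id$, then the Brenier map from the first law to the second is $(b/a)$-Lipschitz \cite{Ca00}; see \cite{GoSy25} for non-smooth potentials.
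\end{enumerate}
Here $\nabla^2V\leq\lambda\Id$ means that $V-\lambda|\cdot|^2/2$ is finite and concave, and $\nabla^2V\geq\lambda\Id$ that it is convex, with the value $+\infty$ allowed.

From now on $0<a<b$ and
\[
s:=\sqrt{b^2-a^2}.
\]
The SBM from $\gamma_{a^2}$ to $\gamma_{b^2}$ has constant volatility $s\,\Id$. For $\mu=e^{-V}dx$ and $\nu=e^{-W}dy$ consider the hypotheses
\begin{align}
\nabla^2V\leq a^{-2}\Id,\qquad&\nabla^2W\geq b^{-2}\Id,\label{eq:upper}\\
\nabla^2V\geq a^{-2}\Id,\qquad&\nabla^2W\leq b^{-2}\Id.\label{eq:lower}
\end{align}
Under \eqref{eq:upper} the martingale starts more spread out than the Gaussian one and ends less spread out, which suggests $\sigma_t\leq s\,\Id$. Likewise \eqref{eq:lower} suggests $\sigma_t\geq s\,\Id$. Let $S_d^+(a,b)$ be the least constant $S$ such that $\sigma_t\leq S\,\Id$ holds a.s.\ for all $t<1$, for the SBM of every irreducible pair in $\cP_2(\bR^d)$ satisfying \eqref{eq:upper}. Let $S_d^-(a,b)$ be the greatest $S$ such that $\sigma_t\geq S\,\Id$ holds in the same sense under \eqref{eq:lower}. Our main result identifies these constants.

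\begin{theorem}\label{thm:main}
For all $0<a<b$,
\[
S_1^+(a,b)=S_1^-(a,b)=\sqrt{b^2-a^2},\qquad\text{while}\qquad S_d^+(a,b)=b,\quad S_d^-(a,b)=0\quad\text{for } d\geq2.
\]
\end{theorem}

The inequality $S_d^+\leq b$ follows directly from (F3), uses nothing about $\mu$, and is not claimed as new. The theorem says that on the line the hypothesis on $\mu$ improves the bounds $0\leq\sigma_t\leq b$ to the Gaussian value, and that in higher dimension it does not improve them at all. This remains so under two-sided bounds, however tight.

\begin{theorem}\label{thm:flex}
Let $d\geq2$, $0<a<b$ and $\eps>0$. There is an irreducible pair $\mu=e^{-V}dx$, $\nu=e^{-W}dy$ in $\cP_2(\bR^d)$, with $V,W$ smooth and
\[
\|\nabla^2V-a^{-2}\Id\|\leq\eps,\qquad\|\nabla^2W-b^{-2}\Id\|\leq\eps\qquad\text{on }\bR^d,
\]
whose SBM satisfies, for every $c\in[0,b]$ and $\delta>0$,
\[
\bP\Big(\sup_{t<1}\|\sigma_t-\diag(s,c,s,\ldots,s)\|<\delta\Big)>0 .
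\]
\end{theorem}

In particular this SBM is not uniformly elliptic. For an interpretation, take $a^2=T$ and $b^2=T+h$, and run the martingale over $[T,T+h]$, so that its volatility is $\sigma/\sqrt h$. Suppose that the marginals are close to those of Brownian Motion in the above sense. With one asset the volatility is then uniformly close to $1$. With two assets an eigenvalue can range from $0$ to $\sqrt{1+T/h}$. In our construction this happens far in the tails, on events of very small probability.

Although $\nabla v^*$ need not be Lipschitz, it grows no faster than in the Gaussian case. Hypotheses (i) and (ii) below follow from \eqref{eq:lower}; hypothesis (iii) is an additional one.

\begin{theorem}\label{thm:growth}
Let $d\geq1$, $0<a<b$, and let $(\mu,\nu)$ be an irreducible pair such that
\begin{enumerate}
\item[(i)] $\int e^{\lambda|x|^2/2}\,d\mu<\infty$ for every $\lambda<a^{-2}$;
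\item[(ii)] $\nu=e^{-W}dy$, where $W-\lambda|\cdot|^2/2$ is bounded above for every $\lambda>b^{-2}$;
\item[(iii)] $\int e^{\lambda|y|}\,d\nu<\infty$ for every $\lambda>0$.
\end{enumerate}
If $(\alpha,v)$ generates a Bass martingale from $\mu$ to $\nu$, then the functions $\psi_t:=v_t^*$ are finite and
\begin{equation}\label{eq:growth}
\limsup_{r\to\infty}\frac1r\sup\big\{|z|:z\in\partial\psi_t(y),\ |y|\leq r,\ t\in[0,1]\big\}\leq\frac1s .
\end{equation}
Moreover $\int e^{\lambda|x|^2/2}d\alpha<\infty$ for every $\lambda<s^2/a^2$. Consequently the SBM is the only Bass martingale from $\mu$ to $\nu$ (in law), and the dual optimiser belongs to $L^1(\nu)$.
\end{theorem}

Both constants are attained by $(\gamma_{a^2},\gamma_{b^2})$. The last sentence of the theorem gives, for marginals which may have full support, conclusions obtained in \cite{BeHaPa26,ScSi25} under the support condition above. We do not claim an analogue of \eqref{eq:growth} under \eqref{eq:upper}.

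Several of our tools come from elsewhere. On the line we combine the fixed-point map of \cite{CoHe21,AcMaPa23} with a theorem of Lewis and Thompson \cite{LeTh81}. Bounding the growth of a monotone map by comparing tails goes back at least to \cite{CoFa21}; here the source measure is unknown, and this leads to a recursion. The proof of Theorem~\ref{thm:flex} uses logarithmic cut-offs, as in Gromov's local flexibility lemma \cite{BaHa22}. Its main ingredient is Lemma~\ref{le:tilt}, which rests on the following observation. In the tails, almost the same map sends $\alpha$ to $\mu$ and $\alpha*\gamma$ to $\nu$. Where $\nabla V$ and $\nabla W$ are not parallel, a minute change of this map along the level sets of $W$ has a large effect on $\alpha$ and almost none on the equation for $\nu$. On the line there is no room for this.

\section{Proof of Theorems \ref{thm:main}, \ref{thm:flex} and \ref{thm:growth}}
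We state three lemmas and deduce the theorems from them. The first one lets us compare the functions $\psi_t$ at different times.

\begin{lemma}\label{le:compare}
In the setting of Theorem~\ref{thm:growth} the functions $\psi_t$ are finite. Let $\bar\Lambda(r)$ be the supremum in \eqref{eq:growth}, and let $\Lambda(r)$ be the same supremum with $t=1$ fixed. For every $\theta>1$ there is $C<\infty$ such that
\[
\bar\Lambda(r)\leq\theta\Lambda(\theta r)+(\theta-1)r+C\qquad\text{for all } r\geq0 .
\]
\end{lemma}

The other two lemmas serve to prove Theorem~\ref{thm:flex}. In them $d=2$ and $s=1$, and we put
\[
A_0:=a^{-2},\qquad A_1:=b^{-2},\qquad k:=1+A_0=A_0/A_1 .
\]
We will choose $\alpha$ and $v$, and read off the marginals. Call $(v,U)$ a \emph{generating pair} if $v,U\in C^\infty(\bR^2)$, $0<\nabla^2v\leq b\,\Id$, $\nabla v$ is surjective, $U$ is convex and $e^{-U}$ is integrable. The probability $\alpha\propto e^{-U}$ is then log-concave, so it lies in $\cP_2$, and by (F2) the pair $(\alpha,v)$ generates an SBM. The functions $v_0\geq v_1=v$ are superlinear and have positive definite Hessians, so their gradients are diffeomorphisms of $\bR^2$.

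By the chain rule, the Hessian of $F\circ(\nabla v)^{-1}$ at $\nabla v(z)$ is the value at $z$ of
\begin{equation}\label{eq:H}
\cH(v,F):=(\nabla^2v)^{-1}\Big(\nabla^2F-\nabla^3v\big[(\nabla^2v)^{-1}\nabla F\big]\Big)(\nabla^2v)^{-1}.
\end{equation}
Put $\cU_0:=U$ and $\cU_1:=-\log(e^{-U}*\gamma)$. By the change of variables formula, $M_i$ has a smooth positive density $e^{-V_i}$ for $i=0,1$, and
\begin{equation}\label{eq:MA}
\nabla^2V_i\circ\nabla v_i=\cH\big(v_i,\ \cU_i+\log\det\nabla^2v_i\big).
\end{equation}
At large scales $v_0$ is close to $v$, the determinant is negligible, and $\cU_1$ is close to the Moreau envelope
\[
QU(z):=\min_x\Big(U(x)+\tfrac12|z-x|^2\Big).
\]
For $U$ smooth and convex, and $z=x+\nabla U(x)$, one has
\begin{equation}\label{eq:Moreau}
\begin{gathered}
QU(z)=U(x)+\tfrac12|\nabla U(x)|^2,\qquad\nabla QU(z)=\nabla U(x),\\
\nabla^2QU(z)=\Id-(\Id+\nabla^2U(x))^{-1}.
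\end{gathered}
\end{equation}
The next lemma solves the problem obtained from \eqref{eq:MA} by these three simplifications.

\begin{lemma}\label{le:classical}
Let $\eps,\delta>0$. There are $C>1$ and a generating pair $(v,U)$, equal to $(\frac12|z|^2,\frac12A_0|z|^2)$ outside a compact subset of $\{1<|z|<C\}$, such that:
\begin{enumerate}
\item $\sup\|\cH(v,U_i)-A_i\Id\|<\eps$ for $i=0,1$, where $U_0:=U$ and $U_1:=QU$;
\item for every $c\in[0,b]$ there is $z$ with $1<|z|<C$ and $\|\nabla^2v(z)-\diag(1,c)\|<\delta$.
\end{enumerate}
\end{lemma}

To return to \eqref{eq:MA} we rescale, writing $F^R:=R^2F(\cdot/R)$. The statement is local, so that infinitely many pairs can be superposed.

\begin{lemma}\label{le:Laplace}
Let $\eps$ and $(v,U)$ be as in Lemma~\ref{le:classical}. The following holds for all large enough $R$. Let $z\in\bR^2$ and $x:=(\id+\nabla U^R)^{-1}(z)$. Let $(\hat v,\hat U)$ be a generating pair which agrees with $(v^R,U^R)$ on the balls of radius $(R+|z|)^{1/4}$ centred at $z$ and at $x$. Then its marginals $e^{-\hat V_i}$ satisfy
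\[
\|\nabla^2\hat V_i(\nabla\hat v_i(z))-A_i\Id\|<\eps,\qquad i=0,1 .
\]
\end{lemma}

The three lemmas are proved in Section~\ref{se:lemmas}.

\begin{proof}[Proof of Theorem~\ref{thm:flex}]
Dividing the martingale by $s$, we may assume $s=1$. We may also assume $d=2$: for $d>2$ we add independent coordinates, each of which is a Brownian Motion with initial law $\gamma_{a^2}$, and (F2) still applies.

Let $(v^{(n)},U^{(n)})$ and $C_n$ be given by Lemma~\ref{le:classical} with $\delta=1/n$. For a rapidly increasing sequence $(R_n)_{n\geq 1}$ the annuli $D_n:=\{R_n<|z|<C_nR_n\}$ are disjoint. Let $(v,U)$ be equal to $((v^{(n)})^{R_n},(U^{(n)})^{R_n})$ on $D_n$, and to $(\frac12|z|^2,\frac12A_0|z|^2)$ outside $\bigcup_nD_n$. Both functions are smooth and convex, and $0<\nabla^2v\leq b\,\Id$. Since they have their quadratic values at $0$ and on arbitrarily large circles, both are superlinear. So $(v,U)$ is a generating pair. Let $\mu,\nu$ be its marginals.

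\medskip
\emph{The bounds on the marginals.} Let $\sqrt{R_n}\leq|z|\leq\sqrt{R_{n+1}}$, where for $n=1$ we drop the lower bound. Let $x$ be the point which Lemma~\ref{le:Laplace} associates with $z$, for the $n$-th pair and $R=R_n$. Since $\nabla U^{(n)}$ is monotone, Lipschitz and vanishes at $0$, we have $c_n|z|\leq|x|\leq|z|$, with $c_n>0$ independent of $R_n$. For $n\geq2$ the radius $(R_n+|z|)^{1/4}$ is at most $2\sqrt{|z|}$. Hence, if $(R_n)_n$ increases fast enough, the two balls in Lemma~\ref{le:Laplace} meet no $D_m$ with $m\neq n$, and the lemma applies. Every $z$ is covered in this way and $\nabla v_i$ is surjective, so $\|\nabla^2V_i-A_i\Id\|<\eps$ everywhere.

\medskip
\emph{The volatility.} Each $\nabla^2v^{(n)}$ is uniformly continuous. So, if $(R_n)_n$ increases fast enough, for every $n$ and $c\in[0,b]$ there is a ball of radius $n$ on which $\|\nabla^2v-\diag(1,c)\|<2/n$. With positive probability $B$ stays in the concentric unit ball during $[0,1]$. On this event $\sigma_t=(\nabla^2v*\gamma_{1-t})(B_t)$ satisfies
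\[
\|\sigma_t-\diag(1,c)\|\leq2/n+b\,\gamma(\{|y|\geq n-1\})\qquad\text{for all } t<1,
\]
and the right-hand side tends to $0$ as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The bound $S_d^+\leq b$.} Assume \eqref{eq:upper}, and let $(\alpha,v)$ generate the SBM. Let $\alpha_n$ be $\alpha$ conditioned on the ball of radius $n$. We have $\alpha_n*\gamma=e^{-F}dz$ with $\nabla^2F\leq\Id$, because $z\mapsto\log\int e^{\langle z,x\rangle-|x|^2/2}\alpha_n(dx)$ is convex. By (F3) the Brenier maps from $\alpha_n*\gamma$ to $\nu$ are $b$-Lipschitz, and by tightness they are bounded at $0$. A subsequence converges locally uniformly to the gradient of a convex function, which sends $\alpha*\gamma$ to $\nu$. Such a gradient is unique \cite{Mc95}. Thus $\nabla v$ is $b$-Lipschitz, and so is each $\nabla v_t$.

\medskip
\emph{The case $d\geq2$.} Apply Theorem~\ref{thm:flex} with parameters $a<a'<b'<b$. For small $\eps$ the resulting pair satisfies \eqref{eq:upper}, so $S_d^+(a,b)\geq b'$; now let $b'\uparrow b$. With parameters $a'<a<b<b'$ the pair satisfies \eqref{eq:lower}, so $S_d^-(a,b)=0$.

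\medskip
Let now $d=1$. The Gaussian pair shows that $S_1^-\leq s\leq S_1^+$. Denote by $G_p$ the quantile function of a law $p$, and write $p\leqd p'$ if $G_{p'}-G_p$ is nondecreasing on $(0,1)$. This order is preserved by convolution with a log-concave density (\cite{LeTh81}, see also \cite[Section 3.B]{ShSh07}). In particular
\begin{equation}\label{eq:LT}
p\leqd p'\quad\Longrightarrow\quad p*\gamma\leqd p'*\gamma .
\end{equation}

\emph{The bound $S_1^+\leq s$.} By (F3), hypothesis \eqref{eq:upper} gives $\gamma_{a^2}\leqd\mu$ and $\nu\leqd\gamma_{b^2}$. Let $K\in(0,b]$ be the Lipschitz constant of $v'$. Since $v_0'$ is $K$-Lipschitz and $G_\mu=v_0'\circ G_\alpha$, we get $\gamma_{a^2/K^2}\leqd\alpha$. By \eqref{eq:LT} it follows that $\gamma_{1+a^2/K^2}\leqd\alpha*\gamma$. Now $G_\nu=v'\circ G_{\alpha*\gamma}$, and $G_{\alpha*\gamma}$ maps onto $\bR$. Hence $K\leq b/\sqrt{1+a^2/K^2}$, that is, $K\leq s$.

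\medskip
\emph{The bound $S_1^-\geq s$.} Assume \eqref{eq:lower}. By (F3) we have $\gamma_{b^2}\leqd\nu$, and the nondecreasing map $m$ from $\gamma$ to $\mu$ is $a$-Lipschitz. Let $\mathcal Z$ be the set of nondecreasing $(a/s)$-Lipschitz functions on $\bR$ which vanish at $0$. It is convex, and compact for locally uniform convergence. For $\zeta\in\mathcal Z$ let $\alpha$ be the image of $\gamma$ under $\zeta$, and let $T$ be the increasing map from $\alpha*\gamma$ to $\nu$. From $\alpha\leqd\gamma_{a^2/s^2}$ and \eqref{eq:LT} we get $\alpha*\gamma\leqd\gamma_{b^2/s^2}$. So all difference quotients of $T$ are at least $s$.

The density of $\alpha*\gamma$ is at least $c\,e^{-(|z|+1)^2/2}$, with $c>0$ independent of $\zeta$, and $\int T^2\,d(\alpha*\gamma)=\int y^2d\nu$. By the Cauchy--Schwarz inequality the integral defining $T_0:=T*\gamma$ therefore converges, uniformly in $\zeta$ and locally uniformly in the argument. Thus $T_0$ is a homeomorphism of $\bR$ with $(1/s)$-Lipschitz inverse, and
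\[
\Phi(\zeta):=T_0^{-1}\circ m-T_0^{-1}(m(0))\in\mathcal Z .
\]
If $\zeta_n\to\zeta$, the corresponding maps $T$ converge locally uniformly, because $G_\nu$ is continuous. So do the maps $T_0$ and their inverses. Hence $\Phi$ is continuous, and by the Schauder--Tychonoff theorem it has a fixed point $\zeta$. This means that $T_0(\zeta+c_0)=m$ for a constant $c_0$. Since $\mu$ and $\nu$ have the same mean,
\[
\int T_0(x+c_0)\,\alpha(dx)=\int x\,d\mu=\int y\,d\nu=\int T_0(x)\,\alpha(dx),
\]
and so $c_0=0$. If $v$ is a primitive of $T$, then $(\alpha,v)$ generates a Bass martingale from $\mu$ to $\nu$ with $\sigma_t\geq s$. By (F2) it is the SBM.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
We use the notation of Lemma~\ref{le:compare}, and the fact that $B_t\in\partial\psi_t(M_t)$ a.s. Fix $\theta>1$.

\medskip
\emph{A lower bound on the tail of $B_1$.} Pick $|y_0|\leq r$ and a unit vector $e$ with $\Lambda(r)e\in\partial\psi_1(y_0)$. Pick $N>1$ with $(N+1)/(N-1)\leq\theta$. If $|y-y_0-Ne|\leq1$ and $z\in\partial\psi_1(y)$, monotonicity gives
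\[
(N+1)|z|\geq\langle z,y-y_0\rangle\geq\Lambda(r)\langle e,y-y_0\rangle\geq(N-1)\Lambda(r).
\]
By (ii) there is therefore $c>0$ such that
\[
\bP\big(|B_1|\geq\Lambda(r)/\theta\big)\geq c\,e^{-\theta r^2/(2b^2)}\qquad\text{for all } r .
\]

\emph{A recursion for $\Lambda$.} Let $\Xi:=|M_0|^2/a^2+|B_1-B_0|^2$. By (i) and independence, $\bE e^{\lambda\Xi/2}<\infty$ for $\lambda<1$. Taking $\lambda>1/\theta$, we see that $\bP(\Xi>\theta^2r^2/b^2)$ is smaller than the last bound for large $r$. So with positive probability both $|B_1|\geq\Lambda(r)/\theta$ and $\Xi\leq\theta^2r^2/b^2$ hold. Since $|B_1|\leq\bar\Lambda(|M_0|)+|B_1-B_0|$, for large $r$ we obtain
\begin{equation}\label{eq:recursion}
\Lambda(r)\leq\theta\sup\big\{\bar\Lambda(a\rho_1)+\rho_2\;:\;\rho_1,\rho_2\geq0,\ \rho_1^2+\rho_2^2\leq\theta^2r^2/b^2\big\}.
\end{equation}

\emph{Solving the recursion.} First choose $\theta>1$ with $\theta^4a/b<1$. By \eqref{eq:recursion} and Lemma~\ref{le:compare}, $\Lambda(r)\leq\theta^2\Lambda(\theta^2ar/b)+Cr$ for large $r$. So the finite quantity $K(r):=\sup_{1\leq r'\leq r}\Lambda(r')/r'$ satisfies $K(r)\leq(\theta^4a/b)K(r)+C'$, and is bounded. Thus $K:=\limsup_r\Lambda(r)/r$ is finite. Letting $\theta\downarrow1$ in Lemma~\ref{le:compare} gives $\limsup_r\bar\Lambda(r)/r\leq K$. Insert this in \eqref{eq:recursion}, apply the Cauchy--Schwarz inequality, and let $r\to\infty$ and then $\theta\downarrow1$. We get
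\[
bK\leq\sqrt{a^2K^2+1},
\]
that is, $K\leq1/s$. This proves \eqref{eq:growth}.

The statement on $\alpha$ follows from $|B_0|\leq\bar\Lambda(|M_0|)$ and (i). By (F2) the Bass martingale is the SBM. Finally, by (F1) and \eqref{eq:growth} the dual optimiser has at most quadratic growth, so it is $\nu$-integrable.
\end{proof}

\section{Proofs of lemmas}\label{se:lemmas}
We begin with Lemmas~\ref{le:compare} and~\ref{le:Laplace}. Lemma~\ref{le:classical} comes last, since it needs two further results, Lemmas~\ref{le:tilt} and~\ref{le:reduced}.

\begin{proof}[Proof of Lemma~\ref{le:compare}]
By Jensen's inequality $v\leq v_t\leq v_0$, so $-\infty<\psi_0\leq\psi_t\leq\psi_1$. The convex function $\psi_1$ is finite $\nu$ a.e., hence Lebesgue a.e.\ by (ii), hence everywhere.

We claim that $\psi_1-\psi_0$ has all exponential moments under $\nu$. Let $G\sim\gamma$ be independent of $B$. For $z\in\partial\psi_1(y)$,
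\[
\psi_1(y)-\psi_0(y)\leq v_0(z)-v(z)\leq\bE\langle\nabla v(z+G),G\rangle\leq\big(d\,\bE|\nabla v(z+G)|^2\big)^{1/2}.
\]
As $x\mapsto\cosh(\lambda\sqrt x)$ is convex and increasing, it follows that
\[
\int\cosh\big(\lambda(\psi_1-\psi_0)\big)\,d\nu\leq\bE F(B_1+G),\qquad F:=\cosh\big(\lambda\sqrt d\,|\nabla v|\big).
\]
Now $d\gamma_2/d\gamma\in L^{3/2}(\gamma)$. H\"older's inequality, applied conditionally on $B_0$, and then Jensen's inequality give $\bE F(B_1+G)\leq C(\bE F(B_1)^3)^{1/3}$. This is finite by (iii), which proves the claim.

Put $\delta:=(\theta-1)^2/2$. By (ii), a unit ball whose centre $x$ satisfies $|x|\leq r$ has $\nu$-measure at least $ce^{-Cr^2}$. By the claim, for large $r$ every such ball contains a point $y$ with $\psi_1(y)-\psi_0(y)\leq\delta r^2$. Then
\begin{align*}
\psi_0(x)\geq2\psi_0(y)-\psi_0(2y-x)&\geq2\psi_1(y)-\psi_1(2y-x)-2\delta r^2\\
&\geq\psi_1(x)-4\Lambda(r+2)-2\delta r^2 .
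\end{align*}
If $0\neq z\in\partial\psi_t(x)$ and $x':=x+(\theta-1)rz/|z|$, we deduce
\[
(\theta-1)r|z|\leq\psi_t(x')-\psi_t(x)\leq\psi_1(x')-\psi_0(x)\leq(\theta-1)r\Lambda(\theta r)+4\Lambda(r+2)+2\delta r^2 .
\]
For large $r$ this gives $\bar\Lambda(r)\leq\theta\Lambda(\theta r)+(\theta-1)r$. Since $\bar\Lambda$ is nondecreasing, the constant $C$ takes care of the remaining $r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:Laplace}]
Put $D:=R+|z|$. The symbols $o$ and $O$ refer to $R\to\infty$; they may depend on $(v,U)$, but are uniform in $z$ and $(\hat v,\hat U)$. The function $h:=v-|\cdot|^2/2$ is smooth with compact support. Hence $(\nabla^2v^R)^{-1}=O(1)$ and $\nabla^3v^R(z)=O(1/D)$. Moreover $\nabla U_i^R(z)=O(D)$ and $\nabla^2U_i^R=O(1)$. We claim that at the point $z$, for $i=0,1$,
\begin{gather}
\nabla^2\hat v_i=\nabla^2v^R+o(1),\qquad\nabla^3\hat v_i=\nabla^3v^R+o(1/D),\qquad\nabla^4\hat v_i=o(1),\label{eq:vclose}\\
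\nabla\hat\cU_i=\nabla U_i^R+o(1),\qquad\nabla^2\hat\cU_i=\nabla^2U_i^R+o(1).\label{eq:Uclose}
\end{gather}

Only the case $i=0$ of \eqref{eq:vclose} needs proof. The matrix $\nabla^2\hat v-\nabla^2v^R$ has norm at most $b$, and vanishes within distance $D^{1/4}$ of $z$. So its convolution with $\gamma$, and the first two derivatives of this convolution, are $o(1/D)$ at $z$. Moreover $h^R*\gamma=(h*\gamma_{R^{-2}})^R$, and $h*\gamma_{R^{-2}}\to h$ in the Schwartz space. These two facts give \eqref{eq:vclose}.

Only the case $i=1$ of \eqref{eq:Uclose} needs proof. Since $z-x=\nabla\hat U(x)$, differentiating under the integral gives
\[
\nabla\hat\cU_1(z)=z-x-\bE Y,\qquad\nabla^2\hat\cU_1(z)=\Id-\operatorname{Cov}(Y),
\]
where $Y$ has density proportional to $e^{-\Psi}$, with
\[
\Psi(y):=\hat U(x+y)-\hat U(x)-\langle\nabla\hat U(x),y\rangle+\tfrac12|y|^2\geq\tfrac12|y|^2 .
\]
The matrices $\Sigma:=\Id+\nabla^2U^R(x)$ lie in a fixed compact set, and $\Psi(y)=\frac12\langle\Sigma y,y\rangle+O(|y|^3/R)$ for $|y|\leq D^{1/4}$. By dominated convergence $\bE Y=o(1)$ and $\operatorname{Cov}(Y)=\Sigma^{-1}+o(1)$. As $U_1^R=Q(U^R)$, comparing with \eqref{eq:Moreau} yields \eqref{eq:Uclose}.

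By \eqref{eq:vclose}, the first two derivatives of $\log\det\nabla^2\hat v_i$ at $z$ are $o(1)$. Inserting all these estimates in \eqref{eq:H} and \eqref{eq:MA}, we find
\[
\nabla^2\hat V_i(\nabla\hat v_i(z))=\cH(v^R,U_i^R)(z)+o(1)=\cH(v,U_i)(z/R)+o(1),
\]
and the first item of Lemma~\ref{le:classical} concludes the proof.
\end{proof}

The pair in Lemma~\ref{le:classical} will differ from the quadratic one only in a thin neighbourhood of a ray. We first study the limit of vanishing thickness. The variables are $(\tau,\xi)\in\bR^2$, where $\tau$ is the logarithm of the distance along the ray and $\xi$ is the rescaled transverse coordinate. A dot denotes $\partial_\tau$ and a prime denotes $\partial_\xi$. We put $L:=\log k$, and fix $\chi\in C_c^\infty(\bR)$ with $\chi=1$ on $[-1,1]$.

A \emph{profile} is a pair $(g,q)$ of smooth positive functions of $\tau$, equal to $(1,A_0)$ outside a compact set. We identify it with the pair $(\frac12g\xi^2,\frac12q\xi^2)$. A \emph{reduced pair} is a pair $(w,f)$ of smooth functions on $\bR^2$, with $w''>0$ and $f''>0$, which equals a profile outside a compact set. We put
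\[
f_0:=f,\qquad f_1(\tau,\cdot):=Q\big[f(\tau-L,\cdot)\big],
\]
and define its \emph{errors} by
\begin{equation}\label{eq:E}
E_i[w,f]:=\frac1{w''}\left(\frac{f_i'-A_i\dot w'}{w''}\right)'-A_i,\qquad i=0,1 .
\end{equation}
The errors of a profile do not depend on $\xi$. With $p:=\dot g+g^2$ they are
\begin{equation}\label{eq:Eprofile}
E_0=\frac{q-A_0p}{g^2},\qquad E_1=\frac1{g^2}\left(\frac{q(\cdot-L)}{1+q(\cdot-L)}-A_1p\right).
\end{equation}
We will use two elementary properties.
\begin{enumerate}
\item[(S)] \emph{Rescaling by $\lambda>0$}, that is, passing to $\lambda^{-2}(w,f)(\tau,\lambda\xi)$, fixes every profile, and replaces $w''$ and $E_i$ by their values at $(\tau,\lambda\xi)$.
\item[(C)] If a sequence of reduced pairs converges to a profile in $C^\infty_{\mathrm{loc}}(\{\xi\neq0\})$, then their errors converge to those of the profile, locally uniformly on $\{\xi\neq0\}$.
\end{enumerate}
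For (C), note that $f_1'(\tau+L,\cdot)=f'(\tau,\cdot)\circ(\id+f'(\tau,\cdot))^{-1}$ by \eqref{eq:Moreau}. The increasing maps $\id+f'(\tau,\cdot)$ converge smoothly on $\{\xi\neq0\}$ to multiplication by $1+q(\tau)$, so their inverses converge smoothly there as well. The same formula shows that, if $\pm f'(\cdot,\pm\lambda)>0$, then the errors on $\{|\xi|\leq\lambda\}$ depend only on the restriction of the pair to this set.

The next lemma says that the third derivative of $w$, multiplied by an arbitrary compactly supported function of $\tau$, can be added to $E_0$ at almost no cost in $E_1$.

\begin{lemma}\label{le:tilt}
Let $(w,f)$ be a reduced pair which equals the profile $(g,q)$ outside a compact subset of $\{\tau>\tau_0\}$. Let $\kappa\in C_c^\infty((\tau_0,\infty))$ and $\eta>0$. Then there are a smooth function $m(\tau)$ and a reduced pair $(\hat w,\hat f)$, equal to $(g,q)$ outside a compact subset of $\{\tau>\tau_0\}$, such that for all $(\tau,\xi)$ the values of
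\[
\hat w'',\qquad E_0[\hat w,\hat f],\qquad E_1[\hat w,\hat f]\qquad\text{at }(\tau,\xi+m(\tau))
\]
differ by at most $\eta$ from the respective values of
\[
w'',\qquad E_0[w,f]-\kappa\,\frac{w'''}{(w'')^3},\qquad E_1[w,f]\qquad\text{at }(\tau,\xi).
\]
\end{lemma}

\begin{proof}
Choose $\tau_1$ such that $\kappa=0$ and $(w,f)$ equals the profile for $\tau\geq\tau_1$. The equations
\begin{equation}\label{eq:shift}
\beta(\tau)=k\beta(\tau-L)+\kappa(\tau),\qquad m(\tau)=m(\tau-L)+\beta(\tau-L),\qquad A_1\dot c(\tau)=\beta(\tau-L)
\end{equation}
define recursively smooth functions $\beta,m,c$ which vanish on a neighbourhood of $(-\infty,\tau_0]$. Cutting them off, we obtain functions in $C_c^\infty((\tau_0,\infty))$ which satisfy \eqref{eq:shift} for $\tau\leq\tau_1+L$. Put
\[
\tilde w(\tau,\xi):=w(\tau,\xi-m(\tau))+c(\tau)\xi,\qquad\tilde f(\tau,\xi):=f(\tau,\xi-m(\tau))+\beta(\tau)\xi .
\]
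This is not yet a reduced pair, but \eqref{eq:E} makes sense for it. We show that it has the required property with $\eta=0$.

Let $\tau\leq\tau_1+L$. We evaluate functions with a tilde at $(\tau,\xi+m(\tau))$, and those without at $(\tau,\xi)$. By \eqref{eq:Moreau} and the second equation in \eqref{eq:shift},
\[
\tilde f_0'=f_0'+\beta(\tau),\qquad\tilde f_1'=f_1'+\beta(\tau-L),\qquad\tilde w''=w'',\qquad\partial_\tau\tilde w'=\dot w'-\dot m\,w''+\dot c .
\]
Therefore
\[
\frac{\tilde f_i'-A_i\partial_\tau\tilde w'}{\tilde w''}=\frac{f_i'-A_i\dot w'}{w''}+A_i\dot m+\frac{\beta(\tau-iL)-A_i\dot c}{w''}.
\]
Since $A_0=kA_1$, the last numerator equals $\kappa(\tau)$ for $i=0$, and $0$ for $i=1$. Differentiating in $\xi$ and dividing by $w''$ gives the assertion. For $\tau>\tau_1+L$ all the functions in \eqref{eq:E} are quadratic polynomials in $\xi$. The errors then depend only on the leading coefficients, which have not changed.

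It remains to restore the profile for large $|\xi|$. The difference between $(\tilde w,\tilde f)$ and the profile is the sum of two terms. One has compact support in $\{\tau>\tau_0\}$. The other is affine in $\xi$, with coefficients in $C_c^\infty((\tau_0,\infty))$. Multiply the affine term by $\chi(\xi/\lambda)$, and call the resulting pair $(\hat w,\hat f)$. Second $\xi$-derivatives change by $O(1/\lambda)$, so for large $\lambda$ this is a reduced pair, and its errors on $\{|\xi|\leq\lambda\}$ are those of $(\tilde w,\tilde f)$. After rescaling by $\lambda$, it equals the profile outside a fixed compact set, and converges to it in $C^\infty_{\mathrm{loc}}(\{\xi\neq0\})$ as $\lambda\to\infty$. By (S) and (C) its errors on $\{|\xi|\geq\lambda\}$ are uniformly close to those of the profile, which there coincide with those of $(\tilde w,\tilde f)$.
\end{proof}

\begin{lemma}\label{le:reduced}
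For all $\eps,\delta>0$ there is a reduced pair $(w,f)$, equal to the profile $(1,A_0)$ outside a compact subset of $\{\tau>0\}$, such that $\sup|E_i[w,f]|<\eps$ for $i=0,1$ and
\begin{equation}\label{eq:range}
\inf w''<\delta,\qquad b-\delta<\sup w''<b .
\end{equation}
\end{lemma}

\begin{proof}
We start from a profile which satisfies everything except the bound on $E_0$. We then remove the error $E_0$ on the intervals $I_j:=(jL,(j+1)L)$, one at a time and from right to left.

\medskip
\emph{A family of profiles.} Let $p:\bR\to(0,b^2)$ be smooth, and equal to $1$ near $L\bZ$ and outside $[L,(N+1)L]$. Let $g$ solve
\begin{equation}\label{eq:Riccati}
\dot g=p-g^2,\qquad g=1\ \text{ on }(-\infty,L].
\end{equation}
Then $0<g<b$. On a long interval on which $p$ is constant, a positive solution of this equation approaches $\sqrt p$. Moreover, on bounded intervals $g$ depends continuously on $p$ in the $L^1$ norm, so the condition near $L\bZ$ can be met with an arbitrarily small effect on $g$. We can therefore fix $N$ and $p$ such that, on $[0,(N+1)L]$, $g$ takes a value below $\delta$ and a value above $b-\delta$.

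The map $\Gamma(x):=kx/(1+A_0x)$ sends $(0,b^2)$ into itself and satisfies
\begin{equation}\label{eq:Gamma}
1/\Gamma(x)-1=(1/x-1)/k .
\end{equation}
For $1\leq j\leq N$ and $\theta\in[0,1]$ define recursively
\[
p_{j,\theta}(\tau):=\begin{cases}
p(\tau),&\tau\leq jL,\\
\theta p(\tau)+(1-\theta)\Gamma(p(\tau-L)),&\tau\in I_j,\\
\Gamma(p_{j,\theta}(\tau-L)),&\tau\geq(j+1)L.
\end{cases}
\]
This function has values in $(0,b^2)$ and equals $1$ near $L\bZ$, so it is smooth in $(\tau,\theta)$. Let $g_{j,\theta}$ solve \eqref{eq:Riccati} with $p_{j,\theta}$ in place of $p$, and put
\[
q_{j,\theta}(\tau):=\frac{A_1p_{j,\theta}(\tau+L)}{1-A_1p_{j,\theta}(\tau+L)}>0 .
\]
For $(g_{j,\theta},q_{j,\theta})$ the expression $E_1$ in \eqref{eq:Eprofile} vanishes identically. The expression $E_0$ vanishes at $\tau$ exactly when $p_{j,\theta}(\tau+L)=\Gamma(p_{j,\theta}(\tau))$. This holds for $\tau\geq jL$, and if $\theta=0$ it holds for $\tau\geq(j-1)L$.

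By \eqref{eq:Gamma} and \eqref{eq:Riccati}, $(g_{j,\theta},\dot g_{j,\theta},q_{j,\theta})\to(1,0,A_0)$ as $\tau\to\infty$, uniformly in $\theta$. We multiply $g_{j,\theta}-1$ and $q_{j,\theta}-A_0$ by a common smooth cut-off, which decreases from $1$ to $0$ far to the right of $(N+1)L$, and keep the notation. We obtain profiles, depending smoothly on $\theta$, with the following properties.
\begin{enumerate}
\item[(a)] $g_{j,\theta}<b$ and $|E_1|<\eps$ everywhere, and $|E_0|<\eps$ on $[jL,\infty)$.
\item[(b)] $g_{j,\theta}=g$ near $(-\infty,jL]$. The function $q_{j,\theta}$ does not depend on $\theta$ near $(-\infty,(j-1)L]$ and near $jL$. On $I_{j-1}$ we have $q_{j,0}=A_0(\dot g+g^2)$.
\item[(c)] If $P_j:=(g_{j,1},q_{j,1})$ and $P_0:=(1,A_0)$, then $(g_{j,0},q_{j,0})=P_{j-1}$.
\end{enumerate}

We prove by downward induction on $j=N,\ldots,0$ that there is a reduced pair, equal to $P_j$ outside a compact subset of $\{\tau>jL\}$, which satisfies \eqref{eq:range} and
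\begin{equation}\label{eq:induction}
\sup|E_1|<\eps,\qquad\sup_{\tau\geq jL}|E_0|<\eps .
\end{equation}
For $j=N$ we take $P_N$ itself. The case $j=0$ is the lemma, because then $E_0=0$ for $\tau\leq0$. So let $(w,f)$ be such a pair for some $j\geq1$. By (S) we may assume that it equals $P_j$ for $|\xi|\geq1$.

\medskip
\emph{Passing slowly from $P_j$ to $P_{j-1}$.} Let $\vartheta:\bR\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $\eta>0$ we redefine the pair on $\{|\xi|\geq1\}$ as
\[
\big(\tfrac12g_{j,\theta}(\tau)\xi^2,\ \tfrac12q_{j,\theta}(\tau)\xi^2\big),\qquad\theta=\theta(\xi):=\vartheta(\eta\log|\xi|).
\]
Its second $\xi$-derivatives there are $(g_{j,\theta},q_{j,\theta})+O(\eta)$. So for small $\eta$ we get a reduced pair which satisfies \eqref{eq:range}. By (b) and (c) it equals $P_{j-1}$ outside a compact subset of $\{\tau>(j-1)L\}$. Its errors are unchanged on $\{|\xi|\leq e^{1/\eta}\}$.

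On $\{|\xi|\geq e^{1/\eta}\}$ its errors differ from those of the profile $(g_{j,\theta(\xi)},q_{j,\theta(\xi)})$ by a quantity which tends to $0$ uniformly as $\eta\to0$. Indeed, both vanish for $\tau$ outside a fixed compact set. Let $\eta_n\to0$ and $|\xi_n|\geq e^{1/\eta_n}$, and pass to a subsequence along which $\vartheta(\eta_n\log|\xi_n|)\to\theta_*$. The pairs rescaled by $|\xi_n|$ converge to $(g_{j,\theta_*},q_{j,\theta_*})$ in $C^\infty_{\mathrm{loc}}(\{\xi\neq0\})$, and we apply (S) and (C) at $\xi=\pm1$. By (a), the new pair therefore satisfies \eqref{eq:induction} for small $\eta$. We call it again $(w,f)$.

\medskip
\emph{Removing the error on $I_{j-1}$.} By (b), on the strip $I_{j-1}\times\bR$ we have
\[
w=\tfrac12g\xi^2,\qquad f=\tfrac12q_{j,0}\xi^2+h,\qquad E_0[w,f]=h''/g^2,
\]
for some $h\in C_c^\infty(I_{j-1}\times\bR)$. Put
\[
u(\tau,\xi):=g(\tau)\,\chi(\xi/\lambda)\int_{-\infty}^\xi h(\tau,\zeta)\,d\zeta .
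\]
Then $u\in C_c^\infty(I_{j-1}\times\bR)$, and for large $\lambda$ we have $|u'''/g^3-h''/g^2|\leq\eps/2$. Choose $\kappa_0\in C_c^\infty(I_{j-1})$ with $\kappa_0(\tau)=1$ on the support of $u$. For large $K$ put
\[
w_K:=w+u/K,\qquad\kappa:=K\kappa_0 .
\]
As $K\to\infty$ we have, uniformly on $\bR^2$,
\[
w_K''\to w'',\qquad E_i[w_K,f]\to E_i[w,f],\qquad\kappa\,\frac{w_K'''}{(w_K'')^3}\to\frac{u'''}{g^3}.
\]
The last limit uses that $w'''=0$ on the strip. So for large $K$ the reduced pair $(w_K,f)$ satisfies \eqref{eq:range}, $\sup|E_1|<\eps$ and
\[
\sup_{\tau\geq(j-1)L}\Big|E_0[w_K,f]-\kappa\,\frac{w_K'''}{(w_K'')^3}\Big|<\eps .
\]
Lemma~\ref{le:tilt}, applied with $\tau_0=(j-1)L$ and a small enough tolerance, now gives the pair required for $j-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:classical}]
Take $(w,f)$ from Lemma~\ref{le:reduced}, with $\delta/2$ in place of $\delta$. We regard $w,f_0,f_1$ as functions of $(r,\xi)$, where $r=e^\tau$, so that $\dot w=rw_r$. We extend them to $r\leq0$ by $\frac12\xi^2$, $\frac12A_0\xi^2$ and $\frac12A_1\xi^2$. They are smooth on $\bR^2$, and equal to these quadratic functions outside a compact subset of $\{r>1\}$. For $\ell>0$ define
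\[
v(r,\ell\xi):=\tfrac12r^2+\ell^2w(r,\xi),\qquad U(r,\ell\xi):=\tfrac12A_0r^2+\ell^2f(r,\xi).
\]
Then, uniformly on $\bR^2$,
\[
\nabla^2v=\diag(1,w'')+O(\ell),\qquad\nabla^2U=\diag(A_0,f'')+O(\ell).
\]
Recall that $b>1$. For small $\ell$, $(v,U)$ is thus a generating pair, and it is the quadratic one outside a compact subset of $\{1<|z|<C\}$ for some $C$. The range of $w''$ is an interval, so the second item of the lemma follows from \eqref{eq:range}.

For the first item, we write the maps $\id+\nabla U$ and $\nabla v$ in the coordinates $(r,\xi)$, in both source and target:
\[
T_\ell(r,\xi):=(kr+\ell^2f_r,\ \xi+f'),\qquad S_\ell(r,\xi):=(r+\ell^2w_r,\ w').
\]
For small $\ell\geq0$ these are diffeomorphisms, equal to $k\,\id$ and $\id$ outside a fixed compact set. They and their inverses depend smoothly on $\ell$. From \eqref{eq:Moreau} and $kA_1=A_0$ we compute
\[
U_i(r,\ell\xi)=\tfrac12A_ir^2+\ell^2f_i^\ell(r,\xi),
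\]
where
\[
f_0^\ell:=f,\qquad f_1^\ell:=\Big(f+\tfrac12(f')^2+\tfrac12(1-A_1)\ell^2f_r^2\Big)\circ T_\ell^{-1}.
\]
For $\ell=0$ we have $f_1^0(kr,\cdot)=Q[f(r,\cdot)]$, that is, $f_1^0=f_1$. Similarly,
\[
U_i\circ(\nabla v)^{-1}(r,\ell\xi)=\tfrac12A_ir^2+\ell^2F_i^\ell(r,\xi),\qquad F_i^\ell:=\Big(f_i^\ell-A_i\dot w-\tfrac12A_i\ell^2w_r^2\Big)\circ S_\ell^{-1}.
\]
The functions $F_i^\ell$ equal $\frac12A_i\xi^2$ outside a fixed compact set, and converge smoothly to $F_i^0$ as $\ell\to0$. Since $S_0(r,\xi)=(r,w')$, definition \eqref{eq:E} says precisely that $(F_i^0)''\circ S_0=A_i+E_i[w,f]$. Hence the Hessian of $U_i\circ(\nabla v)^{-1}$ at $(r,\ell\xi)$ is
\[
A_i\Id+\diag\big(0,\ E_i[w,f]\circ S_0^{-1}(r,\xi)\big)+O(\ell),
\]
uniformly. As $\sup|E_i[w,f]|<\eps$, the first item holds for small $\ell$.
\end{proof}

\end{document}
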